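\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Bias{\mathrm{Bias}}

\title{Random Stretching Recovers the Generator's Gradient\\
from Local Memorizing Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible data augmentation whose parameter is shown to the discriminator leaves the optimal GAN gradient unchanged, and does not stop the discriminator from memorizing a finite sample. We prove that it can nevertheless remove the effect of memorization from the generator's gradient. We consider Poisson samples of expected size $n$ from $C^3$ densities on $\R^d$, $d\geq3$, in a region where the densities are bounded below. For each linear augmentation, a separate discriminator is trained by a bounded, local, isometry-equivariant rule, which may be nonlinear. If the data are stretched along one random direction, the averaged gradient converges to a deterministic field. The mean squared error has the minimax order $n^{-4/(d+6)}$ for $d\geq5$, with an extra factor $\log^2n$ for $d=4$. Up to an arbitrarily small power of $n$, this rate persists when the generator has been trained on the same data, provided that its density stays in the smoothness class. For monotone memorizing rules we prove matching lower bounds on the variance. Stretching $j$ random directions works exactly when $1\leq j\leq d-3$, and isotropic scaling never works in the memorizing regime. If such a rule is also dilation invariant, the limit field is pointwise parallel to the gradient of the optimal discriminator.
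\end{abstract}

\section{Introduction}

When data are limited, the discriminator of a generative adversarial network (GAN) memorizes the training set and stops giving useful directions to the generator. The standard remedy is to augment both real and generated samples (Karras et al., 2020; Zhao et al., 2020). Koike et al.\ (2024) examined Diffusion-GAN (Wang et al., 2023) and attributed its benefit to data scaling rather than to noise. They proposed Scale-GAN, extended it to general invertible augmentations, and argued that the augmentation governs a trade-off between bias and variance.

It is not obvious how an invertible augmentation can help against memorization. The discriminator is told which map was applied, so no information is added or removed. The population gradient is the same for every augmentation, and a flexible discriminator can memorize every augmented copy of the sample.

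This paper shows that memorization need not be prevented. The generator receives the \emph{average} over augmentations of the discriminator's gradient. Each term of the average is dominated by noise, yet for suitable augmentations the average is statistically optimal. The reason is geometric and applies to nonlinear training rules that have no closed form. Our contributions are as follows. Throughout, the samples are Poisson, the densities are $C^3$ and locally bounded below, and each augmentation has its own discriminator.

\begin{itemize}
\item For every local, isometry-equivariant training rule, we bound the error of the generator's gradient by an explicit moment of the augmentation (Theorem~\ref{thm:upper}). Stretching along one random direction attains the minimax order for $d\geq5$, and does so up to logarithms for $d=4$. The admissible rules include a maximizer of the GAN objective under a sufficiently loose Lipschitz constraint.
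\item For monotone memorizing rules, we prove matching lower bounds on the variance (Theorem~\ref{thm:lower}). They determine which stretchings succeed (Corollary~\ref{cor:law}). Under a symmetry condition, the limit field is the steepest descent direction of a strictly convex divergence (Proposition~\ref{prop:limit}).
\item Up to a factor $n^\eta$, the upper bound for successful stretchings also holds for every smooth generator that depends on the real sample (Theorem~\ref{thm:reuse}). It therefore allows the same data to be reused at each iteration.
\end{itemize}

These results concern the gradient at a given iterate. We do not prove convergence of the alternating iteration. Related works are discussed in Section~\ref{app:related}.

\section{A Brief Survey of Scale-GAN}

Let $S_t$ be invertible maps indexed by a random parameter $t$. The generalized Scale-GAN of Koike et al.\ (2024) is the problem
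\[
\min_G\max_D\ \E_t\Big[\E_{x\sim p}\log D(S_tx,t)+\E_z\log\big(1-D(S_tG(z),t)\big)
-\lambda\,\mathbb{V}_{x\sim p}[D(S_tx,t)]\Big].
\]
Their Theorem~1 maximizes over $D(\cdot,t)$ separately for each $t$ and shows that the optimal $D(S_tx,t)$ does not depend on $t$. Hence the generator's gradient at the population optimum does not depend on the law of $t$. Their estimation error bound concerns a global min-max solution over discriminators of controlled capacity.

We keep the separate training for each $t$ and study the opposite regime, in which the discriminator resolves individual sample points. The variance penalty does not rule out memorization, because it vanishes when all real points receive the same value. We therefore omit it.

\section{Proposed Framework}

Let $d\geq3$, let $B(y,r)$ be a Euclidean ball, and write $B_r=B(0,r)$. A \emph{configuration} is a finite set of distinct points, each labeled real or fake. Fix $\Lambda>2$. A Poisson configuration on a set is \emph{admissible} if its real and fake intensities both lie in $[1/\Lambda,\Lambda]$ there. The symbol $\E_{a,b}$ refers to constant real intensity $a$ and constant fake intensity $b$. Put
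\[
\|u\|_*^2=\sup_{B_1}|u|^2+\int_{B_1}|\nabla u|^2 .
\]
Constants in $\lesssim$ never depend on $n$ or on the augmentation.

\subsection{Learning Algorithm}

Let $p$ and $q$ be the densities of the data and of the generator. Fix an open set $U$ and a closed ball $K\subset U$. We assume that
\begin{equation}\label{eq:class}
2/\Lambda\leq p,q\leq\Lambda/2\ \text{ on }U,\qquad \|p\|_{C^3(U)},\ \|q\|_{C^3(U)}\leq H .
\end{equation}
The sample $\omega$ consists of independent Poisson processes of real and fake points with intensities $np$ and $nq$.

A \emph{rule} assigns to each configuration $\omega$ a continuous function $F_\omega\in H^1_{\rm loc}(\R^d)$, measurably and with $|F_\omega|\leq C_0$. This is the score that the generator maximizes. Typically $F=\varphi(D)$ for a trained discriminator $D$ and an increasing function $\varphi$, such as $\varphi(D)=-\log(1-D)$.

Let $\pi$ be a distribution of invertible matrices $S$. We train on $S\omega$ for each $S$ and define
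\[
V(x)=\E_{S\sim\pi}\,F_{S\omega}(Sx).
\]
The generator $G_\theta$ moves in the direction $\E_z[\partial_\theta G_\theta(z)^T\nabla V(G_\theta(z))]$, so $\nabla V$ is all that it learns from the discriminators. We assume that, almost surely,
\begin{equation}\label{eq:aug}
|\det S|=n,\qquad \|S^{-1}\|\leq\rho .
\end{equation}
The first condition defines the \emph{memorizing regime}. The configuration $S\omega$ has intensities $p\circ S^{-1}$ and $q\circ S^{-1}$, so a unit ball contains $O(1)$ points. This is only a normalization if the rule is \emph{dilation invariant}, that is, if $F_{c\omega}(cy)=F_\omega(y)$ for all $c>0$. The second condition says that a unit ball pulls back to a set of radius at most $\rho$.

Our main example is the \emph{$j$-stretch},
\[
S=\rho^{-1}\big(I+(s-1)\Pi\big),\qquad s^j=n\rho^d\geq1,
\]
where $\Pi$ projects onto a uniformly random subspace of dimension $j\in\{1,\ldots,d-1\}$. For $j=1$, this is a multiple of the saturation matrix in Example~3 of Koike et al.\ (2024), with a random axis in $\R^d$.

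\begin{assumption}[Local rule]\label{ass:local}
We have $F_{g\omega}(gy)=F_\omega(y)$ for every isometry $g$. For every $r\geq2$ there are measurable functions $N_r,T_r$ of the configuration $\omega$ in $B_r$ such that, for all configurations $\omega'$ outside $B_r$,
\[
\|F_{\omega\cup\omega'}\|_*\leq N_r(\omega),\qquad
\|F_{\omega\cup\omega'}-F_\omega\|_*\leq T_r(\omega).
\]
Uniformly over $r$ and admissible $\omega$, we have $\E N_r^2\leq C$, and $\E T_r^2\leq C_Mr^{-M}$ for every $M$.
\end{assumption}

The upper bounds use only Assumption~\ref{ass:local}. The lower bounds also require that the rule react to single points.

\begin{assumption}[Monotone memorizing rule]\label{ass:mem}
Adding a real point never decreases $F$, and adding a fake point never increases it. There are $c_0>0$ and $r_0\in(0,1)$ with the following property. For admissible $\omega$ on $B_2$ and any $\omega'$ outside $B_2$, adding a point of either label anywhere in $B_{r_0}$ changes $F_{\omega\cup\omega'}(0)$ by at least $c_0$ in expected absolute value.
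\end{assumption}

In the next two examples $F=\varphi(D)$, where $\varphi$ is strictly increasing and Lipschitz on the range of $D$. Section~\ref{app:examples} verifies both assumptions for them.

\begin{example}[Exact interpolation]\label{ex:ratio}
Let $d_0(y)$ and $d_1(y)$ be the distances from $y$ to the fake and real points, and put $D=d_0/(d_0+d_1)$. If only real points, only fake points, or no points are present, put $D=1$, $0$, or $1/2$, respectively. This rule is dilation invariant and fits every label. Logarithmic losses are covered after mapping $[0,1]$ affinely onto $[\epsilon,1-\epsilon]$.
\end{example}

\begin{example}[Lipschitz GAN discriminator]\label{ex:lip}
Let $\epsilon\in(0,1/2)$, and let $L\geq1$ satisfy $2\Lambda|B_{1/L}|<1$. Maximize
\[
J(D)=\sum_{X\ \rm real}\log D(X)+\sum_{X\ \rm fake}\log(1-D(X))
\]
over $L$-Lipschitz functions with values in $[\epsilon,1-\epsilon]$, and select the maximizer that is pointwise closest to $1/2$. Every point with no neighbor within distance $1/L$ receives the extreme value of its label.
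\end{example}

\begin{example}[Windowed networks]
Take any algorithm that maps $N$ labeled points in $B_{1/2}$ to a function bounded by $C_0$, with Lipschitz constant polynomial in $N$. It may, for instance, train a neural network with constrained weights. Apply it to every translated, rotated and reflected window, and average the outputs with a smooth radial weight supported in the window. Then Assumption~\ref{ass:local} holds with $T_r=0$.
\end{example}

\subsection{Theoretical Analysis}

\subsubsection{Limit of the Gradient Direction}

We first identify the field that $\nabla V$ estimates.

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{ass:local}, the limit
$\Phi(a,b)=\lim_{r\to\infty}\E_{a,b}F_{\omega\cap B_r}(0)$
exists and is smooth on $(1/\Lambda,\Lambda)^2$. If Assumption~\ref{ass:mem} also holds, then $\partial_a\Phi\geq c$ and $\partial_b\Phi\leq-c$ for some $c>0$, and the following statements are true.
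\begin{itemize}
\item[i)] If the rule is dilation invariant, then $\nabla[\Phi(p,q)]=p\,\partial_a\Phi(p,q)\,\nabla\log(p/q)$. At every point, this is a positive multiple of the gradient of the optimal discriminator $p/(p+q)$.
\item[ii)] If the rule is dilation invariant, or if exchanging the labels changes the sign of $F$, then $\Phi(a,a)$ equals a constant $\Phi_0$. The functional
\[
\mathcal D(q)=\int_U\int_{p(x)}^{q(x)}\big(\Phi_0-\Phi(p(x),b)\big)\,db\,dx
\]
is strictly convex and nonnegative, and it vanishes only if $q=p$ on $U$. Its first variation is $\Phi_0-\Phi(p,q)$, so its Wasserstein steepest descent field is $\nabla[\Phi(p,q)]$.
\end{itemize}
\end{proposition}

Part i) applies to Example~\ref{ex:ratio}. Part ii) also applies to Example~\ref{ex:lip} with the logit score.

\subsubsection{Estimation Error Bound}

The mean squared error $\E\int_K|\nabla V-\nabla[\Phi(p,q)]|^2$ is the sum of
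\[
\Bias^2=\int_K\big|\E\nabla V-\nabla[\Phi(p,q)]\big|^2
\quad\text{and}\quad
\Var=\E\int_K|\nabla V-\E\nabla V|^2 .
\]
Call $\pi$ \emph{isotropic} if the law of $\tau=|S^{-T}e|$ is the same for all unit vectors $e$. In that case define
\[
\mathcal V(\pi)=\frac1n\Big(\E\,\tau^{-(d+2)/2}\Big)^2 .
\]

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:local}, \eqref{eq:class} and \eqref{eq:aug} hold, that $\pi$ is isotropic, and that $\rho\leq n^{-\kappa}$ for a fixed $\kappa>0$. Then, for all large $n$,
\[
\Bias^2\lesssim\rho^4,\qquad \Var\lesssim\mathcal V(\pi).
\]
\end{theorem}

The proof is in Section~\ref{app:upper}. Linear maps of the same determinant turn a homogeneous Poisson sample into samples with one common law. Every discriminator therefore has locally the same noise spectrum in its own coordinates, whatever the rule does. In the original coordinates, these spectra occupy different frequencies, so averaging reduces the noise. The rule affects only the constant.

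\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{ass:local} and~\ref{ass:mem}, \eqref{eq:class} and \eqref{eq:aug} hold, and that $\|S\|\leq1/w$ almost surely. The distribution $\pi$ need not be isotropic. If $\rho$ is below a small constant, then
\[
\Var\gtrsim n\,w^{d-2}.
\]
If $\rho\leq n^{-\kappa}$ and $n$ is large, then also $\Var\gtrsim1/(n\rho^{d+2})$.
\end{theorem}

The first bound is a capacity estimate. Each memorized point leaves in $V$ a spike of radius at least of order $w$, and such a spike has Dirichlet energy at least of order $w^{d-2}$.

\begin{corollary}\label{cor:law}
Suppose that Assumptions~\ref{ass:local} and~\ref{ass:mem} and \eqref{eq:class} hold. For the $j$-stretch with $\rho\leq n^{-\kappa}$ and $n$ large,
\[
\Var\asymp\rho^{-2}s^{-\alpha},\qquad \alpha=\min\{j,\ d-2-j\},
\]
except that the upper bound has an extra factor $\log^2(es)$ when $2j=d-2$. Moreover:
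\begin{itemize}
\item[i)] If $1\leq j\leq d-3$, the choice $s=\rho^{-6/\alpha}$ makes the mean squared error tend to zero. For $j=1$, it gives
\[
\E\int_K\big|\nabla V-\nabla[\Phi(p,q)]\big|^2\lesssim
\begin{cases}n^{-4/(d+6)},&d\geq5,\\ n^{-2/5}\log^2n,&d=4.\end{cases}
\]
This part does not need Assumption~\ref{ass:mem}.
\item[ii)] If $j\geq d-2$ and $\rho\to0$, the error tends to infinity.
\item[iii)] If $\pi$ satisfies \eqref{eq:aug} and the condition number of $S$ is bounded, the error is $\gtrsim n^{2/d}$. This covers isotropic scaling combined with rotations and reflections.
\item[iv)] If $d=3$, the error tends to infinity for all distributions $\pi$ that satisfy \eqref{eq:aug} with $\rho\to0$.
\end{itemize}
\end{corollary}

The order $n^{-4/(d+6)}$ is the minimax order for first derivatives of $C^3$ functions (Stone, 1980, 1982). In Example~\ref{ex:ratio} it is attained although every discriminator, and $V$ itself, fits all training labels.

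\begin{remark}
Assumption~\ref{ass:local} gives $\E\int_K|\nabla_xF_{S\omega}(Sx)|^2\lesssim\|S\|^2$. Replacing $\pi$ by $m$ independent draws from the $1$-stretch therefore adds $O(s^2/(\rho^2m))$ to the error, and $m=s^3$ draws preserve the rates above.
\end{remark}

\subsubsection{Reuse of the Training Data}

During training, the generator depends on the real sample. The next theorem allows arbitrary dependence.

\begin{theorem}\label{thm:reuse}
In the setting of Theorem~\ref{thm:upper}, let $\widehat q$ be any measurable function of the real sample that satisfies \eqref{eq:class} with the fixed constants $\Lambda$ and $H$. Given the real sample, draw the fake sample with intensity $n\widehat q$. Then, for every $\eta>0$ and all large $n$,
\[
\E\int_K\big|\nabla V-\nabla[\Phi(p,\widehat q)]\big|^2
\lesssim n^\eta\big(\rho^6\,\E\tau^{-2}+\mathcal V(\pi)\big).
\]
For a $j$-stretch with $j\leq d-3$, we have $\rho^6\,\E\tau^{-2}\lesssim\rho^4$. In particular, for $d\geq4$ and the $1$-stretch with $s=\rho^{-6}$, the error is $O(n^{\eta-4/(d+6)})$ for every $\eta>0$.
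\end{theorem}

Consider the last case, with a dilation invariant rule that satisfies Assumption~\ref{ass:mem}. Proposition~\ref{prop:limit} then gives
\[
\E\int_K|\nabla\log(p/\widehat q)|^2\lesssim\E\int_K|\nabla V|^2+n^{\eta-4/(d+6)}.
\]
Thus a smooth generator can receive a small field only if it is nearly proportional to $p$ on $K$. Conversely, the field at $q=p$ is small. Without augmentation, the field at $q=p$ has mean square $\gtrsim n^{2/d}$.

\section{Conclusions}

For local training rules and smooth densities, an invertible augmentation can turn memorizing discriminators into an optimal estimator of the generator's gradient. For monotone memorizing rules, a random stretching does so consistently exactly when it stretches at least one direction and leaves at least three unstretched. Open questions include weight sharing across augmentations, data on lower-dimensional manifolds, and whether training keeps the generator in the smoothness class.

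\appendix

\section{Related Works}\label{app:related}

Tran et al.\ (2021) use invertible augmentations because they preserve the Jensen--Shannon divergence. Augmentation-conditioned discriminators appear in Wang et al.\ (2023), Koike et al.\ (2024), and recently Huang et al.\ (2026). We know of no published guarantee for the gradient that such discriminators provide after memorizing the sample.

In fixed dimension, Laplace kernel interpolation is inconsistent for every bandwidth (Rakhlin and Zhai, 2019). Consistency can be restored by designing the estimator, for example with singular kernels (Belkin et al., 2019) or spiky-smooth kernels (Haas et al., 2023). The closest earlier work in mechanism is that of Arnould et al.\ (2023). They show that interpolating median forests, which average over random anisotropic cells, are consistent at a logarithmic rate; see also Lin and Jeon (2006). These results concern the values of particular regression estimators. Ours concern gradients, hold for a general class of rules, and allow one of the two samples to depend on the other.

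Several of our tools are borrowed. Assumption~\ref{ass:local} is a form of stabilization (Penrose and Yukich, 2001). The frequency-by-frequency estimates follow the ideas of Herz's majorization principle (Herz, 1970) and of velocity averaging (Golse et al., 1988). Example~\ref{ex:lip} uses McShane's extension and a lattice argument in the style of Topkis (1978).

\section{Supplementary of Proposed Framework}

We use three standard facts about a Poisson configuration with finite positive intensity $\nu$ (Last and Penrose, 2017, in particular Chapters 18 and 19). Integrals include a sum over the two labels, and $\delta_yG(\omega)=G(\omega\cup\{y\})-G(\omega)$.
\begin{itemize}
\item[(P1)] The law with intensity $\nu+h$ has density $L_h=e^{-\int h}\prod_{X\in\omega}(1+h(X)/\nu(X))$ with respect to the law with intensity $\nu$. For complex $h$ and $h'$, we have $\E_\nu L_h\overline{L_{h'}}=\exp\int h\overline{h'}/\nu$.
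\item[(P2)] For square integrable $G$, we have $\E\|G-\E G\|^2\geq\int\|\E\,\delta_yG\|^2\nu(y)\,dy$. The Hilbert-valued case follows by summing over a basis.
\item[(P3)] For bounded $G$, we have $\frac{d}{dt}\E_{\nu+th}G\,|_{t=0}=\int h(y)\,\E_\nu\delta_yG\,dy$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{lemma}\label{lem:smooth}
Let $G$ be a bounded function of the configuration in $B_r$, $r\geq1$, and put $m(\nu)=\E_\nu G$. At every admissible $\nu$, the $k$th derivative of $m$ on $L^\infty(B_r)$ has norm at most $C_k\,r^{kd/2}(\E_\nu G^2)^{1/2}$.
\end{lemma}
\begin{proof}
The function $m(\nu+h)=\E_\nu[GL_h]$ is holomorphic in $h$. By (P1) and the Cauchy--Schwarz inequality, it is $O((\E_\nu G^2)^{1/2})$ for $\|h\|_\infty\leq r^{-d/2}$. Apply Cauchy's estimates.
\end{proof}

Put $G_r=F_{\omega\cap B_r}(0)$, $\Delta_1=G_2$, and $\Delta_k=G_{2^k}-G_{2^{k-1}}$ for $k\geq2$. Assumption~\ref{ass:local} gives $\E\Delta_k^2\lesssim2^{-kM}$ for every $M$. It also shows that $\E_{a,b}G_r$ is Cauchy as $r\to\infty$. By Lemma~\ref{lem:smooth}, the series $\Phi=\sum_k\E_{a,b}\Delta_k$ converges uniformly together with all its derivatives.

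Under Assumption~\ref{ass:mem}, (P3) gives $\partial_a\E_{a,b}G_r\geq c_0|B_{r_0}|$ and $\partial_b\E_{a,b}G_r\leq-c_0|B_{r_0}|$. These bounds pass to $\Phi$.

Dilation invariance gives $\E_{a,b}G_r=\E_{a/c^d,\,b/c^d}G_{cr}$. Hence $a\partial_a\Phi+b\partial_b\Phi=0$, which proves i) and shows that $\Phi(a,a)$ is constant. If exchanging the labels changes the sign of $F$, then $\Phi(a,a)=0$. In both cases the integrand of $\mathcal D$ is strictly increasing in $b$ and vanishes at $b=p(x)$. This proves ii). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $0<\varepsilon\leq\kappa/(d+1)$, and put $R=n^\varepsilon$ and $\ell=R\rho$. Then $\ell R^d\leq1$. Since $M$ is arbitrary, $R^{-M}$ absorbs any fixed power of $n$. Condition \eqref{eq:aug} implies $\rho\geq n^{-1/d}$ and $\|S\|\leq n\rho^{d-1}\leq n$. For large $n$, all points within distance $O(\ell)$ of $K$ lie in $U$, so every local configuration below is admissible.

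\paragraph{Step 1: truncation.}
Let $\chi\geq0$ be smooth, radial and supported in $B_1$, with integral one, and put $\chi_R=R^{-d}\chi(\cdot/R)$. For a configuration $\sigma$, define
\[
H_z(y)=\chi_R(y-z)\,F_{\sigma\cap B(z,2R)}(y),\qquad F^R_\sigma(y)=\int H_z(y)\,dz .
\]
Let $V^R$ be defined as $V$, with $F^R$ in place of $F$.

Only centers $z\in B(y_0,R+1)$ contribute to $F_\sigma^R$ on $B(y_0,1)$. For these centers, $\sigma\cap B(z,2R)$ and $\sigma$ agree on $B(y_0,R-1)$. Therefore
\[
\|(F^R_\sigma-F_\sigma)(y_0+\cdot)\|_*\lesssim T_{R-1},
\]
where $T_{R-1}$ is evaluated on the configuration around $y_0$. Take $\sigma=S\omega$, square, and integrate over $y_0\in SK+B_1$, a set of volume $O(n)$. Changing variables and averaging over $S$ gives
\[
\E\int_K|\nabla(V^R-V)|^2\lesssim n^2R^{-M}\lesssim n^{-2}.
\]
Both $\rho^4$ and $\mathcal V(\pi)$ are at least $n^{-2}$, so it suffices to treat $V^R$.

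\paragraph{Step 2: variance.}
Cover $K$ by $O(\ell^{-d})$ balls $Q=B(x_0,\ell)$ with $x_0\in K$, and fix one of them. With $\sigma=S\omega$, put
\[
Z_S=S\,B(x_0,2\ell),\qquad W_S(x)=\int_{Z_S}H_z(Sx)\,dz,\qquad W=\E_SW_S .
\]
Then $|Z_S|\lesssim n\ell^d$, the function $W$ has compact support, and $W=V^R$ on $Q$.

Let $a$ and $b$ be the suprema of $p$ and $q$ on $B(x_0,4\ell)$. For $z\in Z_S$, the intensities of $S\omega$ on $B(z,2R)$ are at most $(a,b)$ and differ from $(a,b)$ by $O(\ell)$. By (P1), the law of this local configuration has density at most $\exp(C\ell R^d)\leq e^C$ with respect to the homogeneous law. Using the unitary Fourier transform and translation equivariance, we obtain
\begin{equation}\label{eq:dom}
\E|\widehat H_z(\zeta)|^2\lesssim P(\zeta):=\E_{a,b}|\widehat H_0(\zeta)|^2 .
\end{equation}
The function $P$ does not depend on $S$ or $z$. It is radial, by equivariance. Covering $B_R$ by unit balls and using $\E N_2^2\leq C$, we get
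\begin{equation}\label{eq:energy}
\int|\zeta|^2P(\zeta)\,d\zeta=\E_{a,b}\|\nabla H_0\|_{L^2}^2\lesssim R^{-d}.
\end{equation}

The functions $H_z$ and $H_{z'}$ are independent when $|z-z'|>4R$. Since
$\widehat W_S(\xi)=n^{-1}\int_{Z_S}\widehat H_z(S^{-T}\xi)\,dz$,
it follows from \eqref{eq:dom} that
\[
\E\big|\widehat W_S(\xi)-\E\widehat W_S(\xi)\big|^2
\lesssim n^{-2}R^d\,|Z_S|\,P(S^{-T}\xi)\lesssim n^{-1}R^d\ell^d\,P(S^{-T}\xi).
\]
Because $P$ is radial and $\pi$ is isotropic, $P(S^{-T}\xi)$ has the law of $P(\tau\xi)$. Apply Minkowski's inequality first in the probability space of the sample and then in $L^2(|\xi|^2d\xi)$. This gives
\begin{align*}
\E\|\nabla(W-\E W)\|_{L^2}^2
&\lesssim n^{-1}R^d\ell^d\int|\xi|^2\big(\E_\tau P(\tau\xi)^{1/2}\big)^2d\xi\\
&\leq n^{-1}R^d\ell^d\big(\E\tau^{-(d+2)/2}\big)^2\int|\zeta|^2P(\zeta)\,d\zeta
\ \lesssim\ \ell^d\,\mathcal V(\pi),
\end{align*}
where the last step uses \eqref{eq:energy}. Summing over the balls $Q$ proves the variance bound.

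\paragraph{Step 3: bias.}
Fix $S$ and $x\in K$. The configuration $S\omega-Sx$ has intensity $\nu_x^1$, where
\[
\nu_x^t(y)=(p,q)(x+tS^{-1}y),\qquad -1\leq t\leq1 .
\]
Choose $k_0$ with $2^{k_0}\leq R<2^{k_0+1}$, and write $F^R(0)=\sum_{k\leq k_0}\Delta_k+\Delta_*$. The remainder $\Delta_*$ depends only on the configuration in $B_{3R}$, and $|\Delta_*|\leq T_{2^{k_0}}$. By Lemma~\ref{lem:smooth}, its contribution to the gradient of the mean is $O(R^{-M})$ for every $M$. The same holds for the terms with $k>k_0$ in $\nabla[\Phi(p,q)]$.

For $k\leq k_0$, put $r=2^k$ and $m(\nu)=\E_\nu\Delta_k$. Fix a coordinate $i$ and let
\[
g(t)=\partial_{x_i}m(\nu_x^t)=dm(\nu_x^t)\big[\partial_i(p,q)(x+tS^{-1}\cdot)\big].
\]
The function $\Delta_k$ is invariant under $y\mapsto-y$, so $g$ is even. Each derivative in $t$ contributes a factor $|S^{-1}y|\leq\rho r$ on $B_r$. Hence \eqref{eq:class} and Lemma~\ref{lem:smooth} give $|g''|\lesssim(\rho r)^2r^{3d/2-M}$, and the same bound holds for $|g(1)-g(0)|$.

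Now $g(0)=\partial_{x_i}\E_{p(x),q(x)}\Delta_k$. Summing over $k$ and averaging over $S$ yields
\begin{equation}\label{eq:bias}
\sup_K\big|\E\nabla V^R-\nabla[\Phi(p,q)]\big|\lesssim\rho^2 ,
\end{equation}
uniformly over $p$ and $q$ satisfying \eqref{eq:class}. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:law}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K'$ be the ball concentric with $K$ of half the radius. For a real point $y\in K'$, put $g_y(x)=\E\,\delta_yV(x)$. By (P2), applied to $\nabla V\in L^2(K)$,
\begin{equation}\label{eq:chaos}
\Var\geq n\int_{K'}\|\nabla g_y\|_{L^2(K)}^2\,p(y)\,dy .
\end{equation}
We have $g_y=\E_Sg_{y,S}$, where $g_{y,S}(x)$ is the expected change of $F_{S\omega}(Sx)$ when the real point $Sy$ is added. By Assumption~\ref{ass:mem}, $g_{y,S}\geq0$, and $g_{y,S}(x)\geq c_0$ when $|S(x-y)|\leq r_0$.

Put $r=\min\{|S(x-y)|/2,\ c/\rho\}$ for a small constant $c$. On $B(Sx,r)$, the configuration is admissible and is unaffected by the added point. Hence $g_{y,S}(x)\lesssim\min\{1,r^{-M}\}$. Writing $\langle g\rangle_A$ for the mean of $g$ over $A$, we obtain
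\[
\langle g_y\rangle_K\lesssim n^{-1}+\rho^M .
\]
The Sobolev--Poincar\'e inequality on $K$ and H\"older's inequality give, for $B(y,t)\subset K$,
\[
\langle g_y\rangle_{B(y,t)}-\langle g_y\rangle_K\lesssim t^{-(d-2)/2}\|\nabla g_y\|_{L^2(K)} .
\]

First take $t=r_0w$. Then $\langle g_y\rangle_{B(y,t)}\geq c_0$. For small $\rho$ we have $\langle g_y\rangle_K\leq c_0/2$, because $n^{-1}\leq\rho^d$. Thus $\|\nabla g_y\|^2\gtrsim w^{d-2}$.

Next take $t=r_0\rho$. The ball $B(y,t)$ contains the ellipsoid $\{x:|S(x-y)|\leq r_0\}$, whose volume is $|B_{r_0}|/n$. So $\langle g_y\rangle_{B(y,t)}\geq c_0/(n\rho^d)$. If $\rho\leq n^{-\kappa}$ and $n$ is large, this is at least twice $\langle g_y\rangle_K$. Thus $\|\nabla g_y\|^2\gtrsim n^{-2}\rho^{-d-2}$.

Inserting the two estimates into \eqref{eq:chaos} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The $j$-stretch is isotropic and satisfies \eqref{eq:aug}. Put $u=|(I-\Pi)e|$. Then $\tau\geq\rho\max\{u,1/s\}$ and $\Pr(u\leq t)\lesssim t^{d-j}$. Hence, for $\gamma>0$,
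\begin{equation}\label{eq:moment}
\E\tau^{-\gamma}\lesssim\rho^{-\gamma}\times
\begin{cases}1,&\gamma<d-j,\\ \log(es),&\gamma=d-j,\\ s^{\gamma-d+j},&\gamma>d-j.\end{cases}
\end{equation}
Take $\gamma=(d+2)/2$ and use $n=s^j\rho^{-d}$. Theorem~\ref{thm:upper} then gives the upper bound on $\Var$. Theorem~\ref{thm:lower} with $w=\rho/s$ gives the lower bounds $\rho^{-2}s^{j+2-d}$ and $\rho^{-2}s^{-j}$, whose maximum is $\rho^{-2}s^{-\alpha}$.

In i), we have $\rho=n^{-1/(d+6j/\alpha)}$ and $\rho^{-2}s^{-\alpha}=\rho^4$. In ii), $\Var\gtrsim\rho^{-2}s^{j+2-d}\geq\rho^{-2}$. In iii), both $w$ and $\rho$ can be taken of order $n^{-1/d}$. In iv), we can take $w=1/(n\rho^2)$, which gives $\Var\gtrsim\rho^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reuse}}

We keep the notation of Section~\ref{app:upper}. It suffices to prove the bound with $R^{O(1)}$ in place of $n^\eta$, and then to choose $\varepsilon$ small. Note that $\rho^4\leq\rho^6\,\E\tau^{-2}$, since $\tau\leq\rho$.

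Let $\omega_1$ be the real sample. Write $\E^b$ for expectation over a homogeneous fake configuration of intensity $b$ in the augmented space, with $\omega_1$ fixed. Let $\mathcal B$ be a grid of mesh at most $R^{-d}$ and size $O(R^d)$ in $[2/\Lambda,\Lambda/2]$ that includes the endpoints. On a ball of radius $O(\ell)$, every $q$ satisfying \eqref{eq:class} has $0\leq b-q\lesssim R^{-d}$ for some $b\in\mathcal B$. By (P1), every nonnegative function $G$ of the augmented configuration in a ball of radius $O(R)$ near $SK$ satisfies
\begin{equation}\label{eq:grid}
\E[G\mid\omega_1]\lesssim\sum_{b\in\mathcal B}\E^bG .
\end{equation}
Applied to $T_{R-1}^2$, this shows that Step~1 remains valid.

Fix a ball $Q$ as in Step~2. For nonrandom $q$, let $W^q$ be the conditional expectation of $W$ given $\omega_1$ when the fake intensity is $nq$, and let $\overline W^q=\E W^q$. Then
\[
W=(W-W^{\widehat q})+(W^{\widehat q}-\overline W^{\widehat q})+\overline W^{\widehat q}.
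\]
By the uniformity of \eqref{eq:bias}, the gradient of the last term is within $O(\rho^2)$ of $\nabla[\Phi(p,\widehat q)]$ on $Q\cap K$. We bound the other two terms.

\paragraph{Fluctuation of the fake sample.}
Given $\omega_1$, the functions $H_z$ and $H_{z'}$ are independent for $|z-z'|>4R$. By \eqref{eq:grid}, inequality \eqref{eq:dom} holds with $P(\zeta)$ replaced by $\sum_{b\in\mathcal B}\E_{a,b}|\widehat H_0(\zeta)|^2$. Step~2 with conditional centering therefore gives
\[
\E\|\nabla(W-W^{\widehat q})\|_{L^2}^2\lesssim R^d\ell^d\,\mathcal V(\pi).
\]

\paragraph{Fluctuation of the real sample: polynomial intensities.}
Fix $b\in\mathcal B$. Let $h$ be a complex function on $B(x_0,4\ell)$ with $|h-b|\lesssim R^{-d}$. Define
\[
H_z^h=\E^b\big[L_{h\circ S^{-1}-b}\,H_z\big],
\]
where $L$ refers to the fake points in $B(z,2R)$. Define $W^h$ from $H_z^h$ as before, and put $\overline W^h=\E W^h$. For $h=q$, this agrees with $W^q$ by (P1).

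The function $H_z^h$ depends only on the real points in $B(z,2R)$. By (P1) and the Cauchy--Schwarz inequality, $|\widehat{H_z^h}|^2\lesssim\E^b|\widehat H_z|^2$. Step~2 thus gives, for each fixed $h$,
\begin{equation}\label{eq:fixedh}
\E\|\nabla(W^h-\overline W^h)\|_{L^2}^2\lesssim\ell^d\,\mathcal V(\pi).
\end{equation}
Now let $h-b$ range over the quadratic polynomials in $(x-x_0)/\ell$ whose coefficients lie in a polydisc of radius $CR^{-d}$. The $L^2$-valued function $\nabla(W^h-\overline W^h)$ is holomorphic in these finitely many coefficients. By Cauchy's formula, its squared supremum over the polydisc is at most a constant times its mean square over the torus of twice the radius. Hence \eqref{eq:fixedh} also holds with the supremum over $h$ inside the expectation. Taking the supremum over $b\in\mathcal B$ as well costs a factor $O(R^d)$.

\paragraph{Fluctuation of the real sample: remainder.}
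For $q$ satisfying \eqref{eq:class}, let $h$ be its quadratic Taylor polynomial at $x_0$. Since $\ell\leq R^{-d}$, the polynomial $h$ belongs to one of the families above. Moreover, $|q-h|\lesssim\ell^3$ on $B(x_0,4\ell)$. By (P1), the two corresponding likelihood ratios differ by $O(\ell^3R^{d/2})$ in $L^2(\E^b)$.

Put $u_S=\int_{Z_S}(H_z^q-H_z^h)\,dz$. Each integrand is supported in a ball of radius $R$, so
\[
\|\nabla u_S\|_{L^2}^2\lesssim R^d\cdot\ell^6R^d\int_{Z_S}\sum_{b\in\mathcal B}\E^b\|\nabla H_z\|_{L^2}^2\,dz .
\]
The right-hand side does not depend on $q$. By \eqref{eq:dom} and \eqref{eq:energy}, its expectation is $O(n\ell^{d+6}R^{2d})$.

We have $W^q-W^h=\E_S[u_S\circ S]$. At each frequency $\xi\neq0$, the Cauchy--Schwarz inequality and isotropy give
\[
|\xi|^2\big|\E_S\,\widehat{u_S\circ S}(\xi)\big|^2
\leq\E\tau^{-2}\cdot\E_S\Big[|S^{-T}\xi|^2\,\big|\widehat{u_S\circ S}(\xi)\big|^2\Big].
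\]
Integration over $\xi$ yields $\|\nabla(W^q-W^h)\|^2\leq\E\tau^{-2}\cdot n^{-1}\E_S\|\nabla u_S\|^2$. Consequently,
\[
\E\sup_q\|\nabla(W^q-W^h)\|_{L^2}^2\lesssim\ell^d\,\rho^6R^{2d+6}\,\E\tau^{-2}.
\]
By Jensen's inequality, the same bound holds for $\sup_q\|\nabla(\overline W^q-\overline W^h)\|^2$.

Adding these estimates and summing over the $O(\ell^{-d})$ balls $Q$ proves the main bound. For a $j$-stretch with $j\leq d-3$, inequality \eqref{eq:moment} with $\gamma=2$ gives $\E\tau^{-2}\lesssim\rho^{-2}$. \qed

\subsection{Verification of the Examples}\label{app:examples}

Equivariance is clear in both examples. It is enough to check the remaining conditions for $D$, because $\varphi$ is Lipschitz and strictly increasing on a compact interval.

\paragraph{Example~\ref{ex:ratio}.}
We have
\[
|\nabla D|\leq\frac1{\min\{d_0,1\}+\min\{d_1,1\}} .
\]
On $B_1$, the right-hand side is unaffected by points outside $B_2$. For $t<1$, its denominator is below $t$ with probability $O(t^{2d})$. Since $2d>4$, we can choose $N_r$ with a bounded fourth moment.

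If $r\geq3$ and $B_{r/3}$ contains points of both labels, then points outside $B_r$ do not affect $D$ on $B_1$. This event fails with probability at most $2e^{-cr^d}$, and the Cauchy--Schwarz inequality gives the bound on $T_r$.

Monotonicity is immediate. With probability bounded below, both $d_0(0)$ and $d_1(0)$ lie in $[1,2)$, so that $D(0)\in[1/3,2/3]$. Adding a point in $B_{1/4}$ then moves $D(0)$ to at least $4/5$ or at most $1/5$, according to its label. This proves Assumption~\ref{ass:mem}.

\paragraph{Example~\ref{ex:lip}.}
By strict concavity, the optimal values $u_i$ at the sample points $X_i$ are unique. By McShane's extension, the values that maximizers can take at a point $y$ form an interval. The selected maximizer is
\[
D(y)=\operatorname{median}\Big\{\max_i\big(u_i-L|y-X_i|\big),\ \tfrac12,\ \min_i\big(u_i+L|y-X_i|\big)\Big\},
\]
with $D=1/2$ for the empty configuration. It is $L$-Lipschitz, so $N_r$ can be taken constant.

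Points at distance at least $1/(2L)$ from $y$ do not affect this median. Join two sample points when their distance is below $1/L$. Constraints between points that are not joined hold automatically, so the optimization separates over the connected components. Hence points outside $B_r$ affect $D$ on $B_1$ only if some path joins $B_2$ to the complement of $B_{r-1}$. The expected number of self-avoiding paths with $k$ edges that start in $B_2$ is at most $2\Lambda|B_2|(2\Lambda|B_{1/L}|)^k$. It follows that $\E T_r^2$ decays exponentially.

For monotonicity, let $D'$ be selected after adding a real point $X$, with objective $J'(f)=J(f)+\log f(X)$. The feasible set is closed under $\wedge$ and $\vee$, and
\[
J(D\wedge D')+J(D\vee D')=J(D)+J(D').
\]
Since $J(D\wedge D')\leq J(D)$, we get $J'(D\vee D')\geq J'(D')$. Equality must hold, so $D\vee D'$ maximizes $J'$ and $D\wedge D'$ maximizes $J$. Suppose that $D(y)>D'(y)$. Then the intervals of attainable values at $y$ for $J$ and for $J'$ both contain $[D'(y),D(y)]$. The selection rule forces $D(y)\leq1/2\leq D'(y)$, which is a contradiction. The case of a fake point is symmetric.

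Finally, $B_2$ is empty with probability bounded below, and then $D(0)=1/2$. A point added within distance $(1/2-\epsilon)/(2L)$ of the origin is isolated, so it changes $D(0)$ by at least $(1/2-\epsilon)/2$. This proves Assumption~\ref{ass:mem}.

\section*{References}
\small
\begin{description}
\item Arnould, L., Boyer, C., and Scornet, E. (2023). Is interpolation benign for random forest regression? \emph{AISTATS}.
\item Belkin, M., Rakhlin, A., and Tsybakov, A. (2019). Does data interpolation contradict statistical optimality? \emph{AISTATS}.
\item Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.}, 76.
\item Haas, M., Holzm\"uller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}.
\item Herz, C. (1970). Sur le ph\'enom\`ene de Kunze--Stein. \emph{C. R. Acad. Sci. Paris}, 271.
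\item Huang, N. Y., Woodleigh, J., Gokaslan, A., Yi, X., and Tompkin, J. (2026). Magnitude-preserving discriminators enable efficient GANs. arXiv:2612.25388.
\item Karras, T., Aittala, M., Hellsten, J., Laine, S., Lehtinen, J., and Aila, T. (2020). Training generative adversarial networks with limited data. \emph{NeurIPS}.
\item Koike, Y., Nakagawa, T., Waida, H., and Kanamori, T. (2024). Scaling-based data augmentation for generative models and its theoretical extension. arXiv:2410.20780.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. \emph{J. Amer. Statist. Assoc.}, 101.
\item Penrose, M. and Yukich, J. (2001). Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.}, 11.
\item Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}.
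\item Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.}, 8.
\item Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.
\item Topkis, D. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26.
\item Tran, N.-T., Tran, V.-H., Nguyen, N.-B., Nguyen, T.-K., and Cheung, N.-M. (2021). On data augmentation for GAN training. \emph{IEEE Trans. Image Process.}, 30.
\item Wang, Z., Zheng, H., He, P., Chen, W., and Zhou, M. (2023). Diffusion-GAN: Training GANs with diffusion. \emph{ICLR}.
\item Zhao, S., Liu, Z., Lin, J., Zhu, J.-Y., and Han, S. (2020). Differentiable augmentation for data-efficient GAN training. \emph{NeurIPS}.
\end{description}

\end{document}
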